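\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The cost of preserving symmetry in trace maximization]{The cost of preserving symmetry in tensor trace maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we compare two ways of maximizing the trace of a real symmetric tensor of order $d\geq3$ and dimension $n$. The first uses a separate orthogonal matrix in each mode. The second uses one matrix for all modes, with the diagonal entries counted in absolute value if $d$ is even. We show that the largest possible ratio of the two maxima is $\min\{n,d\}$, up to absolute constant factors. In particular, it is bounded independently of the dimension. More generally, for the $\ell_q$ norm of the first $r$ diagonal entries, $1\leq q<\infty$, the largest ratio is of order $\min\{r,d\}^{1/q}$. This extends Banach's theorem on symmetric multilinear forms from one vector to orthonormal systems, with a loss of optimal order.
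\end{abstract}

\maketitle

\section{Introduction}

Symmetric tensors are diagonalized by orthogonal transformations in independent component analysis and in related problems of signal processing~\cite{ComonSP,DeLDeMV2001}. An exact diagonalization seldom exists. For a tensor $\calA\in\R^{n\times n\times\cdots\times n}$ of order $d\geq3$, one therefore looks for orthogonal matrices $U_1,\ldots,U_d$ that make the diagonal of
$$\calS=\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T$$
large. The diagonal is measured by its Euclidean norm~\cite{CS09,LUC18} or by the trace $\tr(\calS)=\sum_{i=1}^n\calS_{i\ldots i}$~\cite{BP21,MMVL08}.

Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP21} give two Jacobi-type algorithms for the trace. Their objective functions are
\begin{equation}\label{problem}
f(U_1,\ldots,U_d)=\tr(\calA\times_1U_1^T\cdots\times_dU_d^T)\qquad\text{and}\qquad f_s(U)=f(U,\ldots,U).
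\end{equation}
Both can be applied to a symmetric tensor, but only the second one keeps the symmetry. In an experiment with a diagonalizable symmetric tensor, reported in~\cite[Section~6]{BP21}, the first algorithm nevertheless returned matrices that agree up to sign. This raises the question that we answer here. \emph{For an arbitrary symmetric tensor, how much of the maximal trace is lost if all modes have to use the same matrix, up to signs?}

We work in a setting that also covers the Euclidean norm and low rank. Let $1\leq q<\infty$ and $1\leq r\leq n$. For a real symmetric tensor $\calA$ set
\begin{equation}\label{defT}
T_{q,r}(\calA)=\max_{U_1,\ldots,U_d}\ \sum_{i=1}^r|\calS_{i\ldots i}|^q,\qquad
T^s_{q,r}(\calA)=\max_{U_1=\cdots=U_d}\ \sum_{i=1}^r|\calS_{i\ldots i}|^q,
\end{equation}
where all matrices are orthogonal. Then $T_{1,n}=\max f$, while $T^s_{1,n}$ is the maximum of $f$ over matrices that agree up to the signs of their columns. If $d$ is odd, then $T^s_{1,n}=\max f_s$. If $d$ is even, the signs have to be allowed, since $f_s$ vanishes identically for the tensor of the form $\|x\|^{d-2}(x_1^2-x_2^2)$. The number $T_{2,r}$ is the squared norm of a best completely orthogonal approximation of rank at most $r$, see~\cite{CS09}.

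For $r=1$ the two maxima in~\eqref{defT} are equal by a theorem of Banach~\cite{Banach}, see also~\cite{Friedland}. The work closest to ours is that of Mickelin and Karaman~\cite{MK19}, who studied the case $q=2$. They proved that equality still holds for $n=2$, and that it can fail for $n>2$. Banach's theorem immediately gives $T_{q,r}\leq rT^s_{q,r}$, so for the full diagonalization it allows a loss of a factor $n$. The polarization formula does not directly improve this, because a linear combination of orthogonal matrices need not be orthogonal. We are not aware of an earlier bound that is independent of $r$, nor of examples in which the ratio is unbounded.

We determine the order of the worst loss in all four parameters. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that there is an absolute constant $C$ such that
\begin{equation}\label{main}
\frac{1}{1500}\min\{r,d\}^{1/q}\leq\sup_{\calA}\left(\frac{T_{q,r}(\calA)}{T^s_{q,r}(\calA)}\right)^{1/q}\leq C\min\{r,d\}^{1/q}.
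\end{equation}
The supremum is taken over nonzero real symmetric tensors of order $d$ and dimension $n$. In particular, for odd $d$ the functions~\eqref{problem} satisfy
$$\max f_s\leq\max f\leq Cd\,\max f_s$$
in every dimension, and the factor $d$ is needed as soon as $n\geq d$. For the Euclidean norm of the diagonal the corresponding factor is $\sqrt d$. These are statements about global maxima. The proof does not give an efficient algorithm, and we do not try to optimize the constants.

The upper bound is proved by deflation. We find a unit vector $w$ such that the decrease of the unstructured maximum, caused by the restriction to $w^\perp$, is at most $Cqd\,|\calA(w,\ldots,w)|^q$. A direct estimate of this decrease contains about $d^2$ second order terms. The reduction to $d$ comes from a balance of two effects. If the $i$th columns of $U_1,\ldots,U_d$ are almost parallel, they are almost orthogonal to all the other columns. If they are far from parallel, the symmetry of $\calA$ makes the $i$th diagonal entry insensitive to perturbations in directions almost orthogonal to them.

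Section~\ref{sec:notation} fixes the notation. The estimates for symmetric multilinear forms are in Section~\ref{sec:forms}, and we use them in Section~\ref{sec:upper} to prove the upper bound. In Section~\ref{sec:lower} we construct tensors that attain its order. Finally, in Section~\ref{sec:small} we show that nothing is lost for $n=2$, while for $d=3$ and every $n\geq3$ there is a tensor with $\max f>\max f_s$.

\section{Preliminaries and notation}\label{sec:notation}

All tensors are real. We identify a tensor $\calA$ of order $d$ with the multilinear form
$$\calA(x_1,\ldots,x_d)=\calA\times_1x_1^T\cdots\times_dx_d^T,\qquad x_1,\ldots,x_d\in\R^n,$$
where $\times_l$ is the mode-$l$ product~\cite{KB09}. Thus, if $u_{l,i}$ is the $i$th column of $U_l$, then $\calS_{i\ldots i}=\calA(u_{1,i},\ldots,u_{d,i})$. Throughout the paper $d\geq3$ and $\calA$ is \emph{symmetric}, that is, the form does not depend on the order of its arguments. We write
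$$p(x)=\calA(x,\ldots,x).$$
Every homogeneous polynomial arises in this way from exactly one symmetric multilinear form, its \emph{polar form}. For a subspace $W$, the restriction $\calA|_W$ is a symmetric tensor of dimension $\dim W$. We put $T_{q,0}=T^s_{q,0}=0$.

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix or a tensor, and $\|\cdot\|_2$ for the spectral norm of a matrix. A matrix $X$ is a \emph{contraction} if $\|X\|_2\leq1$. We write $B\succeq0$ if $B$ is symmetric and positive semidefinite. The letter $C$ denotes an absolute constant whose value may change from line to line. The exponent $q\in[1,\infty)$ is fixed, and $a^0=1$ also for $a=0$.

\begin{Lemma}\label{lm:contraction}
Let $r\leq n$ and let $X_1,\ldots,X_d\in\R^{n\times r}$ be contractions with columns $x_{l,i}$. Then
$$\sum_{i=1}^r|\calA(x_{1,i},\ldots,x_{d,i})|^q\leq T_{q,r}(\calA).$$
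\end{Lemma}

\begin{proof}
The left-hand side is convex in each $X_l$. In the thin singular value decomposition of $X_l$, the diagonal factor is a convex combination of diagonal matrices with entries $\pm1$. Hence $X_l$ is a convex combination of matrices with orthonormal columns. We can thus replace $X_1,\ldots,X_d$ by such matrices, one at a time, without decreasing the sum.
\end{proof}

\section{Weighted estimates for symmetric multilinear forms}\label{sec:forms}

We start with a version of Banach's theorem in which the polynomial is bounded by a quadratic form instead of a constant. The proof uses the classical device of replacing two vectors by their bisectors, as in~\cite{CR19,PST07}. For other majorant versions of Banach's theorem see~\cite{Hormander}.

\begin{Lemma}\label{lm:banach}
Let $\|\cdot\|_*$ be a norm on $\R^n$ induced by an inner product, let $\calH$ be a symmetric $m$-linear form, and let $B\succeq0$. Assume that $|\calH(x,\ldots,x)|^q\leq x^TBx$ whenever $\|x\|_*=1$. Then, for all nonzero $u_1,\ldots,u_m$,
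$$|\calH(u_1,\ldots,u_m)|^q\leq\Big(\prod_{l=1}^m\|u_l\|_*^q\Big)\,\frac1m\sum_{l=1}^m\frac{u_l^TBu_l}{\|u_l\|_*^2}.$$
\end{Lemma}

\begin{proof}
After a change of basis and scaling, we may assume that $\|\cdot\|_*=\|\cdot\|$ and that all $u_l$ are unit vectors. Set
$$S=\frac1m\sum_{l=1}^mu_lu_l^T,\qquad\Phi(u_1,\ldots,u_m)=|\calH(u_1,\ldots,u_m)|^q-\tr(BS).$$
Among the tuples of unit vectors that maximize $\Phi$, choose one for which $\|S\|$ is the largest. Suppose that two of its vectors are not parallel, say $u_1\neq\pm u_2$. Then $u_{1}=x\cos\theta+y\sin\theta$ and $u_{2}=x\cos\theta-y\sin\theta$ for some orthonormal $x,y$ and $0<\theta<\frac\pi2$. We have
\begin{align*}
\calH(u_1,u_2,u_3,\ldots)&=\cos^2\theta\,\calH(x,x,u_3,\ldots)-\sin^2\theta\,\calH(y,y,u_3,\ldots),\\
S&=\cos^2\theta\,S_x+\sin^2\theta\,S_y,
\end{align*}
where $S_x$ and $S_y$ correspond to the tuples $(x,x,u_3,\ldots)$ and $(y,y,u_3,\ldots)$. By the convexity of $|t|^q$, both of these tuples maximize $\Phi$. Since $S_x\neq S_y$, one of these matrices has a larger norm than $S$, which is a contradiction. Therefore $u_l=\pm u_1$ for all $l$, and the assumption gives $\max\Phi\leq0$.
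\end{proof}

Carando and Rodr\'iguez~\cite{CR19} proved that a real symmetric multilinear form can attain its norm only at coplanar vectors. We need a quantitative statement in the same direction, in which the gain grows with the order. It is given in Lemma~\ref{lm:spread}, after two auxiliary results. The first one is a dual form of the Markov--Bernstein inequality with the Gaussian weight~\cite{Freud}. We need it only at the origin, where the proof is short.

\begin{Lemma}\label{lm:measure}
Let $j\in\{1,2\}$, $\alpha>0$, and let $k\geq2$ be an integer. There is a compactly supported signed measure $\nu_k$ on $\R$ such that
$$\int\lambda^j\,d\nu_k=1,\qquad\int e^{\alpha\lambda^2}\,d|\nu_k|\leq5(\alpha k)^{j/2},$$
and $\int\lambda^i\,d\nu_k=0$ for every nonnegative integer $i\neq j$ such that $i\leq k$ or $i-j$ is odd.
\end{Lemma}

\begin{proof}
Set $L=\sqrt{k/\alpha}$. Let $P$ be a polynomial of degree at most $k$ with $|P(\lambda)|\leq e^{\alpha\lambda^2}$ on $[-L,L]$. Since $\cos^{2k}\theta\leq e^{-k\sin^2\theta}$, the trigonometric polynomial $P(L\sin\theta)\cos^{2k}\theta$ is bounded by one. Its degree is at most $3k$, so Bernstein's inequality at $\theta=0$ gives
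$$|LP'(0)|\leq3k,\qquad|L^2P''(0)-2kP(0)|\leq9k^2.$$
Hence $|P^{(j)}(0)|/j!\leq5(\alpha k)^{j/2}$. By the Hahn--Banach theorem, the functional $P\mapsto P^{(j)}(0)/j!$ extends with the same bound to the space of continuous functions on $[-L,L]$ with the norm $\max|g(\lambda)|e^{-\alpha\lambda^2}$. The extension is given by a measure. We take its odd part if $j=1$ and its even part if $j=2$.
\end{proof}

For vectors $u_1,\ldots,u_m$ of norm at most one, we define their \emph{spread} as
\begin{equation}\label{spread}
s=m-\Big\|\sum_{l=1}^mu_lu_l^T\Big\|_2\in[0,m].
\end{equation}
The next lemma is proved by the coupling argument used for concentration inequalities in Stein's method~\cite{Chatterjee,GG11}. Related bounds for hafnians can be found in~\cite{Roos}.

\begin{Lemma}\label{lm:pairs}
Let $u_1,\ldots,u_m$ have norm at most one and spread $s\geq2$. If $0\leq k\leq m$ is even and $\pi$ is a uniformly distributed permutation of $\{1,\ldots,m\}$, then
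$$\E\prod_{t=1}^{k/2}|\langle u_{\pi(2t-1)},u_{\pi(2t)}\rangle|\leq\exp\Big(-\frac{ks}{32m}\Big).$$
\end{Lemma}

\begin{proof}
Set $y_{ab}=1-|\langle u_a,u_b\rangle|\in[0,1]$, and let $\bar y$ be the average of $y_{ab}$ over $a\neq b$. From $y_{ab}\geq\frac12(1-\langle u_a,u_b\rangle^2)$ and $\sum_{a,b}\langle u_a,u_b\rangle^2\leq m(m-s)$ we get
$$\bar y\geq\frac{s-1}{2(m-1)}\geq\frac{s}{4m}.$$
Let $Y(\pi)=\sum_{t=1}^{k/2}y_{\pi(2t-1)\pi(2t)}$ and $\varphi(\theta)=\E e^{-\theta Y(\pi)}$. The expectation in the statement is at most $\varphi(1)$.

Choose a uniformly distributed pair $(a,b)$, $a\neq b$, independently of $\pi$. Form $\pi'$ from $\pi$ by swapping $a$ into the first position, and then $b$ into the second one. The permutation $\pi'$ is uniformly distributed. The swaps affect at most three summands of $Y$, so $Y(\pi')\leq Y(\pi)+3$. Therefore, for $\theta\geq0$,
$$-\varphi'(\theta)=\frac k2\,\E\big[y_{ab}\,e^{-\theta Y(\pi')}\big]\geq\frac k2\,\bar y\,e^{-3\theta}\varphi(\theta).$$
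Since $\varphi(0)=1$ and $\int_0^1e^{-3\theta}d\theta\geq\frac14$, it follows that $\varphi(1)\leq e^{-k\bar y/8}$.
\end{proof}

In what follows we consider matrices $B\succeq0$ such that
\begin{equation}\label{dom}
|p(x)|^q\leq x^TBx\qquad\text{for all unit vectors }x.
\end{equation}

\begin{Lemma}\label{lm:spread}
Let $B\succeq0$ satisfy~\eqref{dom}, let $j\in\{1,2\}$ and $m=d-j$. Let $w$ be a unit vector, and let $u_1,\ldots,u_m$ be vectors with $\frac12\leq\|u_l\|^2\leq1$ and spread $s$. Set
$$c=\sum_{l=1}^m\langle w,u_l\rangle^2,\qquad V=\frac1d\Big(w^TBw+\sum_{l=1}^mu_l^TBu_l\Big).$$
Then
$$|\calA(\underbrace{w,\ldots,w}_{j},u_1,\ldots,u_m)|\leq C\min\Big\{1,\frac{1+c}{1+s}\Big\}^{j/2}V^{1/q}.$$
\end{Lemma}

\begin{proof}
By Lemma~\ref{lm:banach}, the left-hand side is at most $2V^{1/q}$. This settles the case $s<16$. Assume that $s\geq16$, so that $d>16$, and set $\kappa=1+c$. It remains to prove the bound $C(\kappa/s)^{j/2}V^{1/q}$.

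We expand
$$p(x+\lambda w)=\sum_{i=0}^d\lambda^ip_i(x),$$
where $p_i$ is homogeneous of degree $d-i$. The polar form of $p_j$ is $\binom dj\calA(w,\ldots,w,\cdot,\ldots,\cdot)$, with $j$ copies of $w$. The idea is to split $p_j$ into parts such that the large parts are divisible by high powers of $\|x\|^2$.

Let $x$ be a unit vector, and set
$$\xi=\frac{\langle x,w\rangle^2}{\kappa}\in[0,1],\qquad B'=B+\frac{w^TBw}{d}I.$$
For $z=x+\lambda w$ we have
$$\|z\|^2\leq1+(1+\kappa)\lambda^2+\xi\leq(1+2\kappa\lambda^2)(1+\xi),\qquad z^TBz\leq(1+d\lambda^2)\,x^TB'x,$$
where the last step is the Cauchy--Schwarz inequality. By homogeneity, \eqref{dom} gives $|p(z)|\leq\|z\|^{d-2/q}(z^TBz)^{1/q}$. Hence
\begin{equation}\label{growth}
|p(x+\lambda w)|\leq e^{2\kappa d\lambda^2}(1+\xi)^{d/2}(x^TB'x)^{1/q}.
\end{equation}

Take the measures from Lemma~\ref{lm:measure} with $\alpha=2\kappa d$, and define
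$$g_k(x)=\int p(x+\lambda w)\,d\nu_k(\lambda),\qquad k\geq2.$$
Then $g_k-p_j$ is a linear combination of those $p_i$ for which $i>k$ and $i-j$ is even. In particular, $g_d=p_j$. Let $K$ be the largest power of two with $K\leq d/4$, so $d<8K$. Let $\calK=\{0,2,4,8,\ldots,K\}$, and for $k\in\calK$ define
$$h_0=g_2,\qquad h_k=g_{2k}-g_k\quad(0<k<K),\qquad h_K=g_d-g_K.$$
These polynomials sum to $p_j$. Each $h_k$ is a linear combination of $p_{k+j},p_{k+j+2},\ldots$, whose degrees are $m-k,m-k-2,\ldots$. Multiplying the terms by suitable powers of $\|x\|^2$, we get a homogeneous polynomial $\tilde h_k$ of degree $m-k$ that agrees with $h_k$ on the unit sphere. Thus,
\begin{equation}\label{split}
p_j(x)=\sum_{k\in\calK}\|x\|^k\,\tilde h_k(x),\qquad x\in\R^n.
\end{equation}
By~\eqref{growth} and Lemma~\ref{lm:measure}, for unit $x$ we have
\begin{equation}\label{hk}
|\tilde h_k(x)|\leq M_k(1+\xi)^{d/2}(x^TB'x)^{1/q},\qquad M_k=C\big(\kappa d(k+1)\big)^{j/2}.
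\end{equation}

Next, we bound the polar form $\calH_k$ of $\tilde h_k$. Define the norm
$$\|x\|_*^2=\|x\|^2+\frac3\kappa\langle x,w\rangle^2.$$
We have $(1+\xi)^2\leq1+3\xi$ and $m-k\geq\frac{3d}4-2\geq\frac d2+2$. So, for unit $x$,
$$(1+\xi)^{d/2}\leq\|x\|_*^{d/2}\leq\|x\|_*^{m-k-2/q},$$
and~\eqref{hk} yields $|\tilde h_k(x)|^q\leq M_k^q\|x\|_*^{q(m-k)-2}\,x^TB'x$. Both sides are homogeneous of the same degree, so this holds for all $x$, and Lemma~\ref{lm:banach} applies. For any $J\subseteq\{1,\ldots,m\}$ with $|J|=m-k$,
$$\prod_{l\in J}\|u_l\|_*\leq e^{3c/(2\kappa)}\leq e^{3/2},\qquad
\frac1{m-k}\sum_{l\in J}\frac{u_l^TB'u_l}{\|u_l\|_*^2}\leq\frac4d\sum_{l=1}^mu_l^TB'u_l\leq4V.$$
Therefore,
\begin{equation}\label{Hk}
\big|\calH_k\big((u_l)_{l\in J}\big)\big|\leq4e^{3/2}M_kV^{1/q}.
\end{equation}

Finally, the polar form of $\|x\|^k\tilde h_k(x)$, evaluated at $u_1,\ldots,u_m$, is
$$\E\Big[\prod_{t=1}^{k/2}\langle u_{\pi(2t-1)},u_{\pi(2t)}\rangle\cdot\calH_k(u_{\pi(k+1)},\ldots,u_{\pi(m)})\Big],$$
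where $\pi$ is a uniformly distributed permutation. Relations~\eqref{split} and~\eqref{Hk}, together with Lemma~\ref{lm:pairs}, give
$$\binom dj|\calA(w,\ldots,w,u_1,\ldots,u_m)|\leq C(\kappa d)^{j/2}V^{1/q}\sum_{k\in\calK}(k+1)^{j/2}e^{-ks/(32d)}.$$
The nonzero elements of $\calK$ are powers of two and $s\leq d$, so the sum is at most $C(d/s)^{j/2}$. Division by $\binom dj\geq d^j/4$ completes the proof.
\end{proof}

\section{Upper bound on the loss}\label{sec:upper}

First, we estimate the change of one diagonal entry when all its vectors are projected onto a hyperplane. For unit vectors $u_1,\ldots,u_d$ and $w$ we define
\begin{equation}\label{Rsigma}
R=\frac1d\sum_{l=1}^du_lu_l^T,\qquad\sigma=1+\frac1d-\|R\|_2,\qquad\rho(w)=w^TRw.
\end{equation}
Since $\tr R=1$ and $\frac1d\leq\|R\|_2\leq1$, we have
\begin{equation}\label{sigma}
0\leq\rho(w)\leq1,\qquad\frac1d\leq\sigma\leq1,\qquad\tr\big(R(I-R)\big)\leq1-\|R\|_2^2\leq2\sigma.
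\end{equation}

\begin{Lemma}\label{lm:entry}
Let $B\succeq0$ satisfy~\eqref{dom}, and let $u_1,\ldots,u_d,w$ be unit vectors such that $a=\calA(u_1,\ldots,u_d)\geq0$. Set $Q=I-ww^T$, $a'=\calA(Qu_1,\ldots,Qu_d)$, and
$$\ell=\sum_{l=1}^d\langle w,u_l\rangle\,\calA(u_1,\ldots,u_{l-1},w,u_{l+1},\ldots,u_d).$$
Then, for an absolute constant $C_0$,
$$a^q-|a'|^q\leq qa^{q-1}\ell+C_0\,qd\min\Big\{1,\frac{\rho(w)}\sigma\Big\}\Big(\tr(BR)+\frac1dw^TBw\Big).$$
\end{Lemma}

\begin{proof}
Write $\rho=\rho(w)$, $\varepsilon_l=\langle w,u_l\rangle$, and $V_0=\tr(BR)+\frac1dw^TBw$. Then
$$\sum_l\varepsilon_l^2=d\rho,\qquad\sum_l|\varepsilon_l|\leq d\sqrt\rho,\qquad a^q\leq V_0,$$
where the last inequality is Lemma~\ref{lm:banach}. For $0\leq t\leq1$ let $u_l(t)=(I-tww^T)u_l=u_l-t\varepsilon_lw$. The spread of $u_1,\ldots,u_d$ is $d\sigma-1$. Applying a common contraction does not decrease the spread, and removing one vector decreases it by at most one. Hence the spread $s$ of any $d-1$ or $d-2$ of the vectors $u_l(t)$ satisfies
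\begin{equation}\label{subspread}
1+s\geq\max\{1,d\sigma-2\}\geq\frac{d\sigma}3.
\end{equation}

Suppose that $d\rho\leq\frac12$. For $h(t)=\calA(u_1(t),\ldots,u_d(t))$ we have $h(0)=a$, $h(1)=a'$, $h'(0)=-\ell$, and
$$h''(t)=\sum_{k\neq l}\varepsilon_k\varepsilon_l\,\calA\big(w,w,(u_i(t))_{i\neq k,l}\big).$$
Moreover, $\frac12\leq\|u_l(t)\|^2\leq1$ and $u_l(t)^TBu_l(t)\leq2u_l^TBu_l+2\varepsilon_l^2w^TBw$. So Lemma~\ref{lm:spread} applies to each term, with $j=2$, $c\leq\frac12$ and $V\leq2V_0$. Using~\eqref{subspread}, we get
$$|h''(t)|\leq d^2\rho\cdot\frac{C}{d\sigma}V_0^{1/q}.$$
By the convexity of $|t|^q$ and Taylor's formula,
$$a^q-|a'|^q\leq qa^{q-1}(a-a')\leq qa^{q-1}\ell+Cqd\,\frac\rho\sigma\,V_0.$$
This is the claim, because $\rho/\sigma\leq d\rho<1$.

Now suppose that $d\rho>\frac12$, and set $\mu=\min\{1,\rho/\sigma\}\geq\rho$. We apply Lemma~\ref{lm:spread} to the terms of $\ell$, with $j=1$, $1+c\leq3d\rho$ and $V\leq V_0$. Together with~\eqref{subspread}, this gives
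$$|\ell|\leq d\sqrt\rho\cdot C\sqrt\mu\,V_0^{1/q}\leq Cd\mu V_0^{1/q}.$$
Since $1<2d\mu$, we obtain $a^q-|a'|^q-qa^{q-1}\ell\leq V_0+Cqd\mu V_0\leq(C+2)qd\mu V_0$.
\end{proof}

Next, we show that there is always a good direction for deflation. We use majorants of $|p|^q$ whose size is measured by a trace, in the spirit of Pietsch domination (see~\cite{Pisier}). Besides a quadratic form, our majorants contain quartic terms adapted to the maximizer.

\begin{Lemma}\label{lm:deflation}
There is an absolute constant $C_1$ with the following property. For every symmetric tensor $\calA$ and $1\leq r\leq n$, there is a unit vector $w$ such that
$$T_{q,r}(\calA)\leq T_{q,r-1}(\calA|_{w^\perp})+C_1qd\,|p(w)|^q.$$
\end{Lemma}

\begin{proof}
Write $T=T_{q,r}(\calA)$ and $L(w)=T-T_{q,r-1}(\calA|_{w^\perp})$. We may assume that $T>0$. Let $U_1,\ldots,U_d\in\R^{n\times r}$ have orthonormal columns $u_{l,i}$ and attain $T$. After changing the signs of some columns of $U_1$, we have
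$$a_i=\calA(u_{1,i},\ldots,u_{d,i})\geq0,\qquad\sum_{i=1}^ra_i^q=T.$$
Let $R_i$, $\sigma_i$, $\rho_i$ be the quantities~\eqref{Rsigma} for the vectors $u_{1,i},\ldots,u_{d,i}$. Orthonormality of the columns gives
\begin{equation}\label{sumR}
\overline R\coloneqq\sum_{i=1}^rR_i=\frac1d\sum_{l=1}^dU_lU_l^T\preceq I,\qquad\tr\overline R=r,\qquad\sum_{i\neq k}R_i\preceq I-R_k.
\end{equation}

\emph{Step 1: Majorants.} On the unit sphere define $\psi_i=\rho_i(1-\rho_i)/\sigma_i$. With a pair $(B,b)$, where $B\succeq0$ and $b\in[0,\infty)^r$, we associate the function $\Psi$ and the \emph{cost} $\gamma$,
$$\Psi(x)=x^TBx+\sum_{i=1}^rb_i\psi_i(x),\qquad\gamma=\tr(B\overline R)+\sum_{i=1}^rb_i.$$
Both depend linearly on the pair. We call the pair a \emph{majorant} if $|p|^q\leq\Psi$ on the unit sphere. Majorants exist, since $B$ can be a large multiple of $I$.

Fix a majorant $(B,b)$ and set
$$B_i=B+\frac{b_i}{\sigma_i}(I-R_i)+\sum_{k\neq i}\frac{b_k}{\sigma_k}R_k,\qquad v_i=\tr(B_iR_i).$$
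On the unit sphere $\Psi(x)\leq x^TB_ix$, so each $B_i$ satisfies~\eqref{dom}. By Lemma~\ref{lm:banach}, $a_i^q\leq v_i$. Using~\eqref{sumR} and~\eqref{sigma}, we get
\begin{equation}\label{sumv}
T\leq\sum_{i}v_i\leq\tr(B\overline R)+2\sum_k\frac{b_k}{\sigma_k}\tr\big(R_k(I-R_k)\big)\leq4\gamma.
\end{equation}
Thus every majorant has cost at least $T/4$. In the same way, \eqref{sumR} gives
\begin{equation}\label{sumw}
\sum_i\rho_i(w)\,w^TB_iw\leq w^TBw+2\sum_kb_k\psi_k(w)\leq2\Psi(w)
\end{equation}
for every unit vector $w$.

\emph{Step 2: The first order terms.} For a unit vector $w$, let $a_i'$ and $\ell_i$ be the quantities from Lemma~\ref{lm:entry} for $u_{1,i},\ldots,u_{d,i}$. Define the vectors $g_{l,i}$ and the matrices $M_l$, which do not depend on $w$, by
$$\langle g_{l,i},x\rangle=a_i^{q-1}\calA(u_{1,i},\ldots,u_{l-1,i},x,u_{l+1,i},\ldots,u_{d,i}),\qquad M_l=\sum_ig_{l,i}u_{l,i}^T.$$
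For any orthogonal matrix $O$, H\"older's inequality and the definition of $T$ give
$$\tr(O^TM_l)=\sum_i\langle g_{l,i},Ou_{l,i}\rangle\leq T^{1-1/q}\,T^{1/q}=\tr M_l.$$
Hence the trace of $M_l$ equals the sum of its singular values, which means that $M_l\succeq0$. For $M=\sum_lM_l$ we obtain
\begin{equation}\label{linear}
\sum_ia_i^{q-1}\ell_i=w^TMw,\qquad M\succeq0,\qquad\tr M=dT.
\end{equation}

\emph{Step 3: A bound for $L$.} The matrices $(I-ww^T)U_l$ are contractions, so $\sum_i|a_i'|^q\leq T$ by Lemma~\ref{lm:contraction}. Choose $i$ with $|a_i'|^q\leq T/r$ and delete the $i$th column from each of them. The remaining columns form contractions from $\R^{r-1}$ to $w^\perp$. Using Lemma~\ref{lm:contraction} in $w^\perp$, we get
$$L(w)\leq\frac Tr+\sum_{i=1}^r\big(a_i^q-|a_i'|^q\big).$$
We estimate the $i$th summand by Lemma~\ref{lm:entry} with the matrix $B_i$. The factor $\mu_i=\min\{1,\rho_i/\sigma_i\}$ satisfies
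$$\mu_i=\rho_i\mu_i+(1-\rho_i)\mu_i\leq\rho_i+\psi_i,\qquad\frac{\mu_i}d\leq\rho_i.$$
Together with~\eqref{sumw} and~\eqref{linear}, this yields
\begin{equation}\label{newmajorant}
L(w)\leq\frac Tr+q\,w^TMw+C_0qd\Big(\sum_iv_i\big(\rho_i(w)+\psi_i(w)\big)+2\Psi(w)\Big)
\end{equation}
for every unit vector $w$. The right-hand side is the function associated with the pair
$$\widehat B=\frac TrI+qM+C_0qd\Big(\sum_iv_iR_i+2B\Big),\qquad\widehat b_i=C_0qd\,(v_i+2b_i).$$
By~\eqref{sumR}, \eqref{sumv} and~\eqref{linear}, the cost of this pair is at most
$$T+qdT+C_0qd\Big(2\sum_iv_i+2\gamma\Big)\leq(8+10C_0)\,qd\,\gamma.$$

\emph{Step 4: Conclusion.} Set $C_1=2(8+10C_0)$, and suppose that $L(w)>C_1qd\,|p(w)|^q$ for every unit vector $w$. Then, by~\eqref{newmajorant}, the pair $(\widehat B,\widehat b)/(C_1qd)$ is a majorant of cost at most $\gamma/2$. The majorant $(B,b)$ was arbitrary, so repeating the construction gives majorants of arbitrarily small cost. This contradicts~\eqref{sumv}.
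\end{proof}

The upper bound now follows by repeated deflation.

\begin{Theorem}\label{thm:upper}
Let $\calA$ be a real symmetric tensor of order $d\geq3$ and dimension $n$. For $1\leq r\leq n$ and $1\leq q<\infty$,
$$T^s_{q,r}(\calA)\leq T_{q,r}(\calA)\leq\min\{r,C_1qd\}\,T^s_{q,r}(\calA),$$
where $C_1$ is an absolute constant. In particular, if $d$ is odd or $p\geq0$, the functions~\eqref{problem} satisfy $\max f\leq\min\{n,C_1d\}\max f_s$.
\end{Theorem}

\begin{proof}
The first inequality is clear. Lemma~\ref{lm:banach}, with $B$ a multiple of $I$, gives
$$T_{q,r}(\calA)\leq r\max_{\|x\|=1}|p(x)|^q\leq rT^s_{q,r}(\calA).$$
We prove $T_{q,r}\leq C_1qd\,T^s_{q,r}$ by induction on $r$, for all dimensions $n\geq r$ at once. The case $r=0$ is trivial. For $r\geq1$, take $w$ from Lemma~\ref{lm:deflation}. Then
$$T_{q,r}(\calA)\leq C_1qd\,\big(T^s_{q,r-1}(\calA|_{w^\perp})+|p(w)|^q\big)\leq C_1qd\,T^s_{q,r}(\calA),$$
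since adding $w$ to an orthonormal system in $w^\perp$ gives an orthonormal system in $\R^n$.

For the last statement, note that $f_s(U)=\sum_ip(u_i)$, where $u_i$ are the columns of $U$. If $d$ is odd, each term can be made nonnegative by changing the sign of $u_i$. So, in both cases $T^s_{1,n}(\calA)=\max f_s$.
\end{proof}

Since $(C_1q)^{1/q}$ is bounded for $q\geq1$, this proves the upper bound in~\eqref{main}.

\section{Lower bound on the loss}\label{sec:lower}

By Lemma~\ref{lm:contraction}, the unstructured problem can use vectors that are slightly nonorthogonal. We take unit vectors with mutual inner products $-1/d$ and put a peak of width about $1/d$ at each of them, using the classical Jackson kernel. An orthonormal system can come close to only a bounded number of these peaks.

\begin{Theorem}\label{thm:lower}
For every $d\geq3$ and $1\leq r\leq n$ there is a real symmetric tensor $\calA$ of order $d$ and dimension $n$ such that, for all $1\leq q<\infty$,
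$$T_{q,r}(\calA)^{1/q}\geq\frac25\min\{r,d\}^{1/q},\qquad T^s_{q,r}(\calA)^{1/q}\leq600.$$
If $d$ is even, this tensor satisfies $p\geq0$.
\end{Theorem}

\begin{proof}
Let $N=\min\{r,d\}$. The $N\times N$ matrix with ones on the diagonal and $-1/d$ elsewhere has its eigenvalues in $[\frac1d,1+\frac1d]$. So it is the Gram matrix of some unit vectors $x_1,\ldots,x_N\in\R^n$, and $X=[x_1\ \cdots\ x_N]$ satisfies
\begin{equation}\label{normX}
\|X\|_2^2\leq1+\frac1d\leq\frac43.
\end{equation}
Write $d=4(k-1)+\tau$ with $k\geq1$ and $\tau\in\{2,3,4,5\}$. Then $d\leq5k$. The relation
$$F(\cos\theta)=\cos^\tau\theta\,\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^4$$
defines a polynomial $F$ of degree $d$, with $F(-t)=(-1)^dF(t)$, $F(1)=1$, and
\begin{equation}\label{F}
|F(t)|\leq t^2\min\Big\{1,\frac1{k^4(1-t^2)^2}\Big\},\qquad|t|\leq1.
\end{equation}
Because of the parity of $F$,
$$p(x)=\|x\|^d\sum_{i=1}^NF\Big(\frac{\langle x,x_i\rangle}{\|x\|}\Big)$$
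is a homogeneous polynomial of degree $d$. It is nonnegative if $d$ is even. Let $\calA$ be its polar form.

By~\eqref{F}, we have $p(x_i)\geq1-(N-1)/d^2\geq\frac23$. The matrix $(1+\frac1d)^{-1/2}X$, extended by $r-N$ zero columns, is a contraction. Using it in every mode in Lemma~\ref{lm:contraction}, we obtain
$$T_{q,r}(\calA)^{1/q}\geq\frac23\Big(1+\frac1d\Big)^{-d/2}N^{1/q}\geq\frac{2}{3\sqrt e}N^{1/q}\geq\frac25N^{1/q}.$$

Now let $w_1,\ldots,w_r$ be orthonormal and $t_{ij}=\langle x_i,w_j\rangle$. Since the $\ell_q$ norm is at most the $\ell_1$ norm, it is enough to show that $\sum_{i,j}|F(t_{ij})|\leq600$. By~\eqref{F}, the pairs with $t_{ij}^2\leq\frac34$ contribute at most
$$\frac{16}{k^4}\sum_{i,j}t_{ij}^2\leq\frac{16N}{k^4}\leq80.$$
We have $\sum_jt_{ij}^2\leq1$ and, by~\eqref{normX}, $\sum_it_{ij}^2\leq\frac43$. So each $i$ and each $j$ occurs in at most one of the remaining pairs. After relabeling and changing the signs of some $w_j$, these pairs are $(1,1),\ldots,(N',N')$, with $t_{hh}>0$, and the distances $\delta_h=\|x_h-w_h\|$ are nondecreasing in $h$.

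For $h\leq N'$ set $X_h=[x_1\ \cdots\ x_h]$ and $W_h=[w_1\ \cdots\ w_h]$. From the identity
$$X_h^TX_h-I=X_h^T(X_h-W_h)+(X_h-W_h)^TW_h$$
it follows that
$$\frac{\sqrt{h(h-1)}}d=\|X_h^TX_h-I\|\leq\Big(1+\frac2{\sqrt3}\Big)\|X_h-W_h\|\leq\sqrt{5h}\,\delta_h.$$
Therefore,
$$1-t_{hh}^2\geq1-t_{hh}=\frac{\delta_h^2}2\geq\frac{h-1}{10d^2}\geq\frac{h-1}{250k^2}.$$
By~\eqref{F}, the remaining pairs contribute at most $251+250^2\sum_{i>250}i^{-2}\leq501$. The total is at most $581$.
\end{proof}

This completes the proof of~\eqref{main}.

\section{Tensors of small order or dimension}\label{sec:small}

Theorem~\ref{thm:lower} shows a loss only when both $d$ and $n$ are large. In this section we find the dimension in which a loss first appears for the trace. For $q=2$, the following proposition is due to Mickelin and Karaman~\cite[Theorem~4.8]{MK19}.

\begin{Proposition}\label{prop:two}
If $\calA$ is a real symmetric tensor of dimension $n=2$, then $T_{q,2}(\calA)=T^s_{q,2}(\calA)$ for all $1\leq q<\infty$.
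\end{Proposition}

\begin{proof}
Let $J$ be the rotation by $\frac\pi2$. The columns of an optimal $U_l$ are $u_l$ and $\pm Ju_l$. Hence
$$T_{q,2}(\calA)^{1/q}=\alpha\,\calA(u_1,\ldots,u_d)+\beta\,\calA(Ju_1,\ldots,Ju_d)$$
for some $(\alpha,\beta)$ in the unit ball of the norm dual to $\ell_q$. For fixed $\alpha$ and $\beta$, the right-hand side is a symmetric multilinear form in $u_1,\ldots,u_d$. By Banach's theorem it is at most $|\alpha p(x)+\beta p(Jx)|$ for some unit vector $x$, and by H\"older's inequality this is at most $T^s_{q,2}(\calA)^{1/q}$.
\end{proof}

Thus, for a symmetric tensor, the $2\times\cdots\times2$ subproblem belonging to any pivot pair of a Jacobi-type method has a solution that is symmetric up to signs. For the whole problem this fails already for $3\times3\times3$ tensors.

\begin{Theorem}\label{thm:three}
For $d=3$ and every $n\geq3$ there is a real symmetric tensor for which $\max f>\max f_s$.
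\end{Theorem}

\begin{proof}
Let $e_1,\ldots,e_n$ be the standard basis, $\one=\sum_ie_i$, and $\theta=\frac1{n+2}$. Let $\calE$ and $\calH$ be the polar forms of
$$\langle\one,x\rangle\|x\|^2\qquad\text{and}\qquad\sum_i\langle e_i,x\rangle^3-3\theta\langle\one,x\rangle\|x\|^2,$$
respectively. The slices of $\calH$ are
$$H_i=e_ie_i^T-\theta(I+\one e_i^T+e_i\one^T),$$
and they have zero trace. For an orthogonal matrix $U$ with columns $u_i$, set $\calH^U=\calH\times_1U\times_2U\times_3U$, and define $\calE^U$ in the same way. Since the slices are traceless, $\langle\calH,\calE^U\rangle=0$. Therefore,
\begin{equation}\label{traces}
\begin{aligned}
\sum_i\calH(u_i,u_i,u_i)&=\langle\calH,\calH^U\rangle=\|\calH\|^2-\tfrac12\|\calH-\calH^U\|^2,\\
\sum_i\calE(u_i,u_i,u_i)&=\langle\one,U\one\rangle=n-\tfrac12\|\one-U\one\|^2.
\end{aligned}
\end{equation}

Consider the vector $v(\calH)$ with entries
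$$v(\calH)_i=\sum_{j,k}\calH_{ijk}\langle H_j,H_k\rangle=\sum_{j,k,a,b}\calH_{ijk}\calH_{jab}\calH_{kab}.$$
This formula defines a polynomial map on tensors, and $v(\calH^U)=Uv(\calH)$. The numbers $\langle H_j,H_j\rangle$ are all equal, and for $j\neq k$ we have
$$\langle H_j,H_k\rangle=-2\theta+(n+6)\theta^2=(2-n)\theta^2.$$
Using $\tr H_i=0$ and $\one^TH_i\one=1-3n\theta=2(1-n)\theta$, we get
$$v(\calH)=2(n-1)(n-2)\theta^3\,\one\neq0.$$
A polynomial map is Lipschitz on bounded sets. Hence there is $\epsilon>0$ such that
$$\epsilon\|\one-U\one\|^2\leq\|\calH-\calH^U\|^2$$
for all orthogonal $U$.

Set $\calA=\calH-\epsilon\calE$. By~\eqref{traces}, $f_s(U)\leq f_s(I)$ for all orthogonal $U$. On the other hand, for the reflection $Z=I-\frac2n\one\one^T$ we have
$$f(Z,I,I)-f_s(I)=-\frac2n\sum_i\calA(\one,e_i,e_i)=\frac{2\epsilon}n\sum_i\calE(\one,e_i,e_i)=\frac23(n+2)\epsilon>0.\qedhere$$
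\end{proof}

\end{document}
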